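# MATHEMATICAL PROGRAMS WITH VANISHING CONSTRAINTS: UNDER MPVC-CPLD, THE L-SHAPED REGULARIZATION NEEDS $2^l-1$ PRESCRIBED PARAMETER VECTORS TO GUARANTEE A KKT POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoheisel, Kanzow, and Schwartz proved that limits of KKT points of their L-shaped regularization for mathematical programs with vanishing constraints (MPVCs) are M-stationary under MPVC-CPLD. They obtained the existence of these KKT points only under MPVC-LICQ. We determine how far this gap can be closed by the choice of parameters. Each of the $l\ge2$ vanishing constraints receives its own parameter, and each iteration may try $N$ arbitrary parameter vectors, prescribed independently of the problem. Then $N=2^l-1$ is the least number that guarantees, for all late iterations, a KKT point near every strict local minimizer satisfying MPVC-CPLD. For every rule with fewer vectors we construct an MPVC with $C^\infty$ data, a unique global minimizer, and MPVC-MFCQ such that, infinitely often, none of the $N$ subproblems has any KKT point. For fixed $l$ and large $N$, the least worst-case number of failing subproblems lies between $(l-1-o(1))N^{1-1/l}$ and $(l+o(1))N^{1-1/l}$. If only $q<l$ specified constraints may be bi-active, the threshold is $2^q$ and the number of failures is $(q+o(1))N^{1-1/q}$. For rules that rescale a fixed set of vectors, the threshold $2^q$ is already attained by affine data.

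**Key Words:** Mathematical programs with vanishing constraints, Regularization method, Existence of KKT points, Constraint qualification, Lower bounds.

## 1 Introduction

The subject of this paper is the *mathematical program with vanishing constraints* (MPVC)

$$\begin{array}{lll}\min & f(x)\\ \text{s.t.} & g_i(x)\le0 & \forall i=1,\dots,m,\\ & h_i(x)=0 & \forall i=1,\dots,p,\\ & H_i(x)\ge0,\quad G_i(x)H_i(x)\le0 & \forall i=1,\dots,l,\end{array}\tag{1}$$

with continuously differentiable functions $f,g_i,h_i,G_i,H_i:\mathbb R^n\to\mathbb R$, see [1]. Adapting a method for complementarity constraints [8], Hoheisel, Kanzow, and Schwartz [6] replace $G_iH_i\le0$ by a smooth inequality that expresses "$G_i\le0$ or $H_i\le t$". This is known as the L-shaped regularization. Limits of KKT points of the regularized problems, as $t\downarrow0$, are M-stationary under MPVC-CPLD [6, Theorem 4.1]. However, local minimizers of the regularized problems are shown to be KKT points only under the much stronger MPVC-LICQ [6, Theorem 4.8], and the later study [7] uses the same assumption. By contrast, the global regularization has only T-stationary limits, but its subproblems inherit MFCQ from MPVC-MFCQ [7, Corollary 3.2, Theorem 3.3].

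For complementarity constraints, Lämmel and Shikhman [9] recently observed that the subproblems of [8] have no KKT points on the test problem *ralph1*. The existence of approximate stationary points is studied in [5]. One may suspect that such failures are accidents of the parameter choice, because perturbations often restore constraint qualifications [11, 3]. Moreover, the regularization of [6] shifts only $H_i$ and leaves $G_i$ alone. We will see that, for this reason, it never fails near a strict local minimizer with MPVC-CPLD when $l=1$.

We therefore give the method considerable freedom. Each constraint has its own parameter, and iteration $k$ may try any set $T_k$ of $N$ parameter vectors, provided that these sets are prescribed in advance and tend to zero. We ask how many of the $N$ subproblems can be without a KKT point near a strict local minimizer that satisfies MPVC-CPLD. For $l\ge2$, the answers are as follows.

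- The least $N$ that guarantees one successful subproblem in all late iterations is exactly $2^l-1$. If only the first $q<l$ constraints may be bi-active, it is exactly $2^q$ (Theorem 4.3).
- For the best rule and $N\to\infty$, the worst-case number of failures is $(q+o(1))N^{1-1/q}$ if $q<l$. Without this restriction it lies between $(l-1-o(1))N^{1-1/l}$ and $(l+o(1))N^{1-1/l}$ (Theorem 4.4).
- If $q<l$ and the sets $T_k$ are multiples of one set, the lower bound $2^q$ holds with affine data (Theorem 3.9).

The contribution lies in the lower bounds. They apply to arbitrary parameter sets, with no product structure and no relation between different iterations. In the examples behind them, MPVC-MFCQ holds and the failing subproblems have no KKT point anywhere. To our knowledge, no bound of this kind was known. The matching upper bounds are elementary: we adapt Ta-Shma's proof [12] of the isolation lemma of Mulmuley, Vazirani, and Vazirani [10]. The bounds of [4] on the randomness needed for isolation are similar in spirit to ours, but they concern a different problem and are not used.

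Section 2 collects the definitions and a criterion for the existence of multipliers. Section 3 constructs regularized problems without KKT points. Section 4 derives the bounds for parameter rules, and Section 5 discusses their scope.

A few conventions: inequalities between vectors are meant componentwise, $t_{-j}$ is the vector $t$ without its $j$-th component, and $\mathbf 1=(1,\dots,1)$. A *list* is a finite multiset, and $|T|$ counts its entries with multiplicity.

## 2 Preliminaries

### 2.1 Constraint Qualifications

Consider a finite family of vectors, some of which are marked as *signed*. It is *positive-linearly dependent* if a nontrivial linear combination vanishes in which the signed vectors have nonnegative coefficients. A feasible point of a standard nonlinear program with $C^1$ data satisfies *CPLD* if the following holds: every positive-linearly dependent subfamily of the gradients of the active inequalities (signed) and of the equalities stays linearly dependent in a neighbourhood. A local minimizer that satisfies CPLD is a KKT point [2].

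Let $X$ be the feasible set of (1), and let $x^*\in X$. We write $I_g$ for the indices with $g_i(x^*)=0$. In the index sets $I_{+0},I_{0+},I_{00},I_{0-}$, the first subscript is the sign of $H_i(x^*)$ and the second is the sign of $G_i(x^*)$. The constraints in $I_{00}$ are called *bi-active*. Consider the family

$$\begin{array}{ll}\text{signed:}&\nabla g_i\ (i\in I_g),\quad -\nabla H_i\ (i\in I_{0-}),\quad \nabla G_i\ (i\in I_{+0}\cup I_{00}),\\ \text{unsigned:}&\nabla h_i\ (i=1,\dots,p),\quad \nabla H_i\ (i\in I_{0+}\cup I_{00}).\end{array}\tag{2}$$

**Definition 2.1** *The point $x^*\in X$ satisfies*

*(a) MPVC-LICQ if (2) is linearly independent at $x^*$;*

*(b) MPVC-MFCQ if (2) is positive-linearly independent at $x^*$;*

*(c) MPVC-CPLD if every subfamily of (2) that is positive-linearly dependent at $x^*$ is linearly dependent in a neighbourhood of $x^*$.*

Clearly, (a) implies (b), and (b) implies (c).

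### 2.2 The Regularized Problems

Following [6], let

$$\Phi(a,b;\tau):=\begin{cases}a(b-\tau),&\text{if }a+b\ge\tau,\\-\tfrac12\big(a^2+(b-\tau)^2\big),&\text{if }a+b<\tau.\end{cases}$$

This function is $C^1$ in $(a,b)$, and $\Phi(a,b;\tau)\le0$ holds if and only if $a\le0$ or $b\le\tau$. For $t\in(0,\infty)^l$, the problem NLP($t$) arises from (1) by replacing $G_i(x)H_i(x)\le0$ with $\Phi(G_i(x),H_i(x);t_i)\le0$. Its feasible set $X(t)$ contains $X$ and grows with $t$. The method of [6] is the case $t_1=\dots=t_l$.

An active $\Phi$-constraint has the gradient $(H_i-t_i)\nabla G_i+G_i\nabla H_i$. Hence $x\in X(t)$ is a KKT point of NLP($t$) if and only if

$$\nabla f+\sum_i\lambda_i\nabla g_i+\sum_i\mu_i\nabla h_i+\sum_i\delta_i^G\nabla G_i+\sum_i(\delta_i^H-\nu_i)\nabla H_i=0\tag{3}$$

holds at $x$ for some $\mu$ and some $\lambda,\nu,\delta^G,\delta^H\ge0$ with

$$\begin{array}{ll}\lambda_ig_i(x)=0,&\delta_i^G>0\ \Rightarrow\ G_i(x)=0,\ H_i(x)>t_i,\\ \nu_iH_i(x)=0,&\delta_i^H>0\ \Rightarrow\ G_i(x)>0,\ H_i(x)=t_i.\end{array}\tag{4}$$

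We call $i$ a *corner* of $(x,t)$ if $G_i(x)=0$ and $H_i(x)=t_i$. A corner contributes nothing to (3). The next lemma, which follows the idea of [6, Theorem 4.9], shows that corners are the only obstruction.

**Lemma 2.2** *Let $x^*\in X$ satisfy MPVC-CPLD. There are a neighbourhood $V$ of $x^*$ and a number $\bar t>0$ such that, for all $t\in(0,\bar t]^l$ and $x\in V\cap X(t)$:*

*(a) every corner of $(x,t)$ belongs to $I_{00}$;*

*(b) if $x$ is a local minimizer of NLP($t$) and $(x,t)$ has no corner, then $x$ is a KKT point.*

**Proof.** Choose $V$ open and $\bar t$ so small that each $g_i,G_i,H_i$ that is nonzero at $x^*$ keeps its sign on $V$, and that $H_i>\bar t$ on $V$ whenever $H_i(x^*)>0$. This gives (a). Positive-linear independence is an open condition. After shrinking $V$, each subfamily of (2) is therefore either positive-linearly independent throughout $V$ or linearly dependent throughout $V$.

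Let $x$ be as in (b). Near $x$, the set $X(t)$ is described by $g\le0$, $h=0$, $H\ge0$, together with

- $G_i\le0$ for the indices with $G_i(x)=0$, $H_i(x)>t_i$, which lie in $I_{+0}\cup I_{00}$;
- $H_i\le t_i$ for the indices with $G_i(x)>0$, $H_i(x)=t_i$, which lie in $I_{0+}\cup I_{00}$.

The constraints $H_i\ge0$ and $H_i\le t_i$ are never both active. So the active gradients of this system form a subfamily of (2), up to the orientation of vectors that are unsigned in (2). If some of them are positive-linearly dependent at $x$, they are linearly dependent on $V$. Thus the system satisfies CPLD at $x$, and its KKT conditions are (3), (4). $\square$

**Remark 2.3** We pass to an equivalent system because NLP($t$) itself need not satisfy CPLD at such points, contrary to the wording of [6, Theorem 4.9]. For $G_1=x_1$, $G_2=-x_1$, $H_1=x_2$, $H_2=x_3$ and $t=\tau\mathbf 1$, the active gradients at $(0,2\tau,2\tau)$ are positive-linearly dependent. They are linearly independent at nearby points with $x_1\ne0$.

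### 2.3 Parameter Rules

**Definition 2.4** *Let $1\le q\le l$.*

*(a) A rule of size $N$ is a sequence of $N$-element sets $T_k\subseteq(0,\infty)^l$ with $\max_{t\in T_k}\|t\|\to0$.*

*(b) An instance consists of an MPVC with $l$ vanishing constraints (and any $n,m,p$), a strict local minimizer $x^*$ with MPVC-CPLD and $I_{00}\subseteq\{1,\dots,q\}$, and a neighbourhood $W$ of $x^*$. A vector $t$ fails if NLP($t$) has no KKT point in $W$.*

*(c) The least worst-case number of failures is*
$$F_{l,q}(N):=\min_{\text{rules of size }N}\ \max_{\text{instances}}\ \limsup_{k\to\infty}\ \big|\{t\in T_k\mid t\text{ fails}\}\big|.$$

The choice $q=l$ places no restriction on $I_{00}$. The inequality $F_{l,q}(N)<N$ says that some rule of size $N$ provides, on every instance, a KKT point in $W$ in all late iterations.

## 3 Regularized Problems without KKT Points

The basic mechanism can be seen in three variables.

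**Example 3.1** Consider

$$\min\ -2x_1+x_2-3x_3\quad\text{s.t.}\quad g(x)=x_1-x_2+x_3\le0$$

with the vanishing constraints given by $(G_1,H_1)=(x_1,x_2)$ and $(G_2,H_2)=(1,x_3)$. Feasible points satisfy $x_1\le0\le x_2$ and $x_3=0$. So $x^*=0$ is the unique global minimizer, and MPVC-MFCQ holds there.

Let $t_1=t_2=\tau>0$. Equation (3) reads

$$\lambda+\delta_1^G=2,\qquad 1-\lambda+\delta_1^H-\nu_1=0,\qquad \lambda+\delta_2^H-\nu_2=3.$$

The first and third equations give $\delta_2^H>0$, hence $x_3=\tau$. The first two give $\delta_1^G+\delta_1^H>0$. If $\delta_1^H>0$, then $x_1>0$ and $x_2=\tau$, which violates $g\le0$. If $\delta_1^G>0$, then $x_1=0$ and $x_2>\tau$. This forces $\lambda=\nu_1=\delta_1^H=0$ and contradicts the second equation. Thus the method of [6] has no KKT point for any $\tau>0$. $\Diamond$

Here the second constraint copies the value of its parameter into a variable, and this variable steers the first constraint into its corner. To defeat many parameter vectors at once, constraints must take both roles, depending on $t$.

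### 3.1 Blockable Lists

For a list $T$ in $(0,\infty)^d$, a *$j$-slice* is the list of all $t_{-j}$ with $t\in T$ and $t_j=\sigma$, for some fixed $\sigma$.

**Definition 3.2** *In dimension $d=0$, only the empty list is blockable. For $d\ge1$, a list $T$ in $(0,\infty)^d$ is blockable if this follows recursively from the two rules below, for some index $j$.*

*(R1) For some $\tau>0$, the list of all $t_{-j}$ with $t\in T$ and $t_j\ne\tau$ is blockable.*

*(R2) $T$ is nonempty and, with $\sigma:=\max_{t\in T}t_j$, both the $j$-slice at $\sigma$ and the list of all $t\in T$ with $t_j<\sigma$ are blockable.*

*We write $\beta_d(T)$ for the largest size of a blockable sublist of $T$.*

Multiplicities do not affect blockability. By (R1), the empty list is blockable, and so is any *cross*, that is, a list contained in $\bigcup_j\{t\mid t_j=c_j\}$ for some $c$. By (R2), $T$ is blockable if, for some $j$, all its $j$-slices are.

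**Lemma 3.3** *Let $T\subseteq(0,\infty)^d$ be a finite set.*

*(a) If $|T|<2^d$, then $T$ is blockable.*

*(b) If $d\ge1$ and $|T|\le2^d-2$, there is an index $r$ such that all $r$-slices of $T$ are blockable.*

**Proof.** We use induction on $d$. In the base cases, $d=0$ for (a) and $d=1$ for (b), the set $T$ is empty.

Suppose first that all $1$-slices have fewer than $2^{d-1}$ elements. Then they are blockable by (a), and both assertions follow.

Otherwise, the $1$-slice at some $\tau$ has at least $2^{d-1}$ elements. Put $T':=\{t_{-1}\mid t\in T,\ t_1\ne\tau\}$. In (a), we have $|T'|<2^{d-1}$, so (R1) applies. In (b), we have $|T'|\le2^{d-1}-2$, so there is an $r\ge2$ such that all $r$-slices of $T'$ are blockable. Applying (R1) with the hyperplane $t_1=\tau$ shows that each $r$-slice of $T$ is blockable. $\square$

Long lists need not be blockable, but they always contain large blockable parts.

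**Lemma 3.4** *Let $d\ge1$. Every list $T$ of size $N$ in $(0,\infty)^d$ satisfies*
$$\beta_d(T)\ge B_d(N):=\frac{dN}{N^{1/d}+4d}.$$

**Proof.** The cases $N=0$ and $d=1$ are clear, since $B_1<1$. Let $d\ge2$ and $N\ge1$, and argue by induction on $d$ and then on $N$. We have

$$B_d'(x)=\frac{(d-1)A+4d}{A^2}\le\frac dA\qquad\text{with }A:=x^{1/d}+4d,$$

so $B_d$ is concave. Put $M:=N^{1/d}$ and $\varepsilon:=d/(M+4d)<\frac14$, and suppose that $\beta_d(T)<B_d(N)=\varepsilon N$.

Let $T^j$ be the sublist on which $t_j$ is maximal, and let $n_j:=|T^j|$. The union of the $T^j$ is a cross, so it has fewer than $\varepsilon N$ entries. In particular, $n_j<\varepsilon N$. Define

$$M_j:=(N-n_j)^{1/d},\qquad A_j:=M_j+4d,\qquad \pi_j:=B_d'(N-n_j).$$

We also regard $T^j$ as a list in dimension $d-1$. By (R2), $\beta_d(T)\ge\beta_{d-1}(T^j)+\beta_d(T\setminus T^j)$. The induction hypothesis and concavity yield

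$$\beta_{d-1}(T^j)<B_d(N)-B_d(N-n_j)\le\pi_jn_j.\tag{5}$$

This has two consequences.

First, the entries of $T^j$ that lie in another $T^i$ form a cross in dimension $d-1$. By (5), more than $(1-\pi_j)n_j$ entries of $T^j$ lie in no other $T^i$. Hence

$$\sum_{j=1}^d(1-\pi_j)n_j<\varepsilon N.\tag{6}$$

Second, (5) and the induction hypothesis give $B_{d-1}(n_j)<\pi_jn_j$. This rearranges to

$$n_j^{1/(d-1)}>\frac{d-1}{\pi_j}-4(d-1)=M_j\Big(1-\frac{4}{(d-1)A_j+4d}\Big)\ge M_j\Big(1-\frac4{(d-1)A_j}\Big).$$

By Bernoulli's inequality and $N-n_j>(1-\varepsilon)N$,

$$n_j>M_j^{d-1}(1-4/A_j)\ge(1-\varepsilon)(1-4/A_j)M^{d-1}.$$

Moreover, $A_j\ge(1-\varepsilon)(M+4d)$. Thus $\pi_j\le\varepsilon/(1-\varepsilon)$ and, since $d\ge2$, $4/A_j\le2\varepsilon/(1-\varepsilon)$. It follows that

$$(1-\pi_j)n_j>(1-2\varepsilon)\Big(1-\frac{2\varepsilon}{1-\varepsilon}\Big)M^{d-1}\ge(1-4\varepsilon)M^{d-1}=\frac{\varepsilon N}{d}.$$

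Summing over $j$ contradicts (6). $\square$

### 3.2 A Smooth Construction

We now turn blockable lists into optimization problems. For smooth functions $U,\gamma_1,\dots,\gamma_d:\mathbb R^d\to\mathbb R$ and $y\in[0,1]^d$, write

$$D_j(b,y):=\partial_jU(b)+\sum_{i=1}^dy_i\,\partial_j\gamma_i(b).$$

**Definition 3.5** *Let $u\in(0,\infty)^d$. Bounded $C^\infty$ functions $(U,\gamma)$ form a $u$-system if, for all $j$, $b\in\mathbb R^d$, and $y\in[0,1]^d$:*

*(S1) $D_j(b,y)<0$ whenever $y_j=0$;*

*(S2) if $b_j>u_j$, then $\gamma_j(b)>0$, and $D_j(b,y)>0$ whenever $y_j=1$.*

*A point $b$ is $t$-critical if there is a $y\in[0,1]^d$ such that each index $j$ satisfies one of the following:*

*(C1) $b_j=t_j$, $y_j=0$, and $\gamma_j(b)>0$;*

*(C2) $b_j>t_j$, $D_j(b,y)=0$, and $y_j=1$ in case $\gamma_j(b)>0$.*

Critical points will correspond to KKT points. A $u$-system is also a $\tilde u$-system for every $\tilde u\ge u$. By (S2), a $t$-critical point of a $u$-system satisfies

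$$t_j\le b_j\le\max\{t_j,u_j\}\qquad\text{for all }j.\tag{7}$$

Below we use the bounded $C^\infty$ function $\theta$ given by $\theta(s):=e^{-1/s}$ for $s>0$ and $\theta(s):=0$ for $s\le0$.

**Lemma 3.6** *Let $T$ be blockable, and let $u\in(0,\infty)^d$ satisfy $t\le u$ for all $t\in T$. Then there is a $u$-system that has no $t$-critical point for any $t\in T$.*

**Proof.** We follow the recursion in Definition 3.2. For $d=0$, take $U=0$.

*Rule (R1).* Let $(\hat U,\hat\gamma)$ be a $u_{-j}$-system for the projected list, and put $\tau':=\min\{\tau,u_j\}$. Define

$$U:=\hat U(b_{-j})-\arctan b_j,\qquad\gamma_j:=2(\arctan b_j-\arctan\tau'),\qquad\gamma_i:=\hat\gamma_i(b_{-j})\quad(i\ne j).$$

Then $D_j=(2y_j-1)/(1+b_j^2)$, and the other $D_i$ are unchanged. This is a $u$-system, and it remains one when $u_j$ is replaced by $\tau'$.

Suppose that $b$ is $t$-critical for some $t\in T$. If $t_j=\tau$, then $\tau'=\tau$, and (7) gives $b_j=\tau$. Hence $\gamma_j(b)=0$, and both (C1) and (C2) fail. If $t_j\ne\tau$, then $b_{-j}$ is $t_{-j}$-critical for $(\hat U,\hat\gamma)$, which is impossible.

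*Rule (R2).* Let $T'$ consist of the entries with $t_j<\sigma$. Choose $0<\sigma_0<\sigma_1<\sigma$ with $t_j\le\sigma_0$ on $T'$, and let $u'$ be $u$ with $u_j$ replaced by $\sigma_0$. Then $u'\le u$. Take a $u'$-system $(\bar U,\bar\gamma)$ for $T'$ and a $u_{-j}$-system $(\hat U,\hat\gamma)$ for the slice at $\sigma$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,\sigma_1]$ and $\chi=1$ on $[\sigma,\infty)$. Put $\rho(s):=\theta(s-\sigma_0)$. With $\chi$ and $\rho$ evaluated at $b_j$, define

$$\begin{aligned}U&:=(1-\chi)\bar U+\chi\hat U-\Lambda\rho,\\ \gamma_j&:=(1-\chi)\bar\gamma_j+2\Lambda\rho,\\ \gamma_i&:=(1-\chi)\bar\gamma_i+\chi\hat\gamma_i\qquad(i\ne j).\end{aligned}$$

For $i\ne j$, we have $D_i=(1-\chi)\bar D_i+\chi\hat D_i$, so (S1) and (S2) are inherited. For the index $j$,

$$D_j=(1-\chi)\bar D_j+\chi'Z+(2y_j-1)\Lambda\rho',$$

where $Z:=\hat U-\bar U-y_j\bar\gamma_j+\sum_{i\ne j}y_i(\hat\gamma_i-\bar\gamma_i)$ is bounded. The derivative $\chi'$ vanishes outside $[\sigma_1,\sigma]$, and $\rho'>0$ on $(\sigma_0,\infty)$. So we can choose $\Lambda$ such that $\Lambda\rho'>|\chi'Z|$ whenever $b_j>\sigma_0$. In this region, $\gamma_j>0$, and $D_j$ has the sign required by (S1) and (S2). For $b_j\le\sigma_0$, the new functions and their first derivatives agree with those of $(\bar U,\bar\gamma)$. Hence $(U,\gamma)$ is a $u'$-system, and therefore a $u$-system.

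Suppose that $b$ is $t$-critical. If $t\in T'$, then (7), applied with $u'$, gives $b_j\le\sigma_0$. So $b$ is $t$-critical for $(\bar U,\bar\gamma)$, which is impossible. If $t\in T$ and $t_j=\sigma$, then (7) gives $b_j=\sigma$. There $\chi=1$, so $b_{-j}$ is $t_{-j}$-critical for $(\hat U,\hat\gamma)$, which is again impossible. $\square$

The next result combines infinitely many systems in one MPVC. The last vanishing constraint selects the system that is in force.

**Theorem 3.7** *Let $1\le d<l$, let $\sigma_1>\sigma_2>\cdots$ and $R_1\ge R_2\ge\cdots$ be positive null sequences, and let $S_k\subseteq(0,R_k]^d$ be blockable. Then there is an MPVC with $l$ vanishing constraints, $n=2d+1$, $m=d$, $p=0$, and $C^\infty$ data such that:*

*(a) $x^*=0$ is the unique global minimizer, $I_{00}=\{1,\dots,d\}$, and MPVC-MFCQ holds at every feasible point;*

*(b) NLP($t$) has no KKT point whenever $t_l=\sigma_k$ and $(t_1,\dots,t_d)\in S_k$ for some $k$.*

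**Proof.** Let $(U^k,\gamma^k)$ be an $R_k\mathbf 1$-system for $S_k$ from Lemma 3.6. Choose smooth functions $\chi_k$ with compact support in $(0,\infty)$ such that $\chi_k(\sigma_k)=1$ and $\chi_k(\sigma_i)=0$ for $i\ne k$. Let $\zeta\ge0$ be smooth, with support in $(-1,1)$ and $\zeta(0)=1$. Define

$$\begin{aligned}U(b,v)&:=-v+\sum_{k\ge1}\varepsilon_k\chi_k(v)U^k(b),\\ \gamma_j(b,v)&:=\sum_{k\ge1}\varepsilon_k\big[\chi_k(v)\gamma_j^k(b)+\zeta(v/\sigma_k)\,\theta(b_j-R_k)\big].\end{aligned}$$

We take $\varepsilon_k>0$ so small that the $k$-th terms of these series have two properties. First, their derivatives of order at most $k$ are bounded by $2^{-k}$ on the ball of radius $k$. Second, their first $v$-derivatives are bounded by $2^{-k}/(2d+2)$ everywhere. The latter is possible because $U^k$, $\gamma^k$, and $\theta$ are bounded. Then $U$ and $\gamma$ are $C^\infty$, and

$$\partial_vU+\sum_jy_j\,\partial_v\gamma_j\le-\tfrac12\qquad\text{for all }y\in[0,1]^d.\tag{8}$$

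In the variables $x=(a,b,v)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, consider

$$\min\ U(b,v)+\sum_{j=1}^d\big(\gamma_j(b,v)-a_j\big)\quad\text{s.t.}\quad g_j(x)=a_j-\gamma_j(b,v)\le0\quad\forall j=1,\dots,d,$$

with the vanishing constraints given by

$$(G_j,H_j)=(a_j,b_j)\ \ (j\le d),\qquad(G_j,H_j)=(-1,1)\ \ (d<j<l),\qquad(G_l,H_l)=(1,v).\tag{9}$$

(a) Feasible points have $v=0$. There $U=0$ and $\gamma_j=\sum_k\varepsilon_k\theta(b_j-R_k)$, which is zero for $b_j=0$ and positive for $b_j>0$. In both cases, feasibility forces $a_j\le0$. So the objective is positive on $X\setminus\{0\}$ and zero at the origin.

Now take a vanishing combination of (2) with nonnegative coefficients on the signed vectors. Its $a_j$-component shows that the coefficients of $\nabla g_j$ and $\nabla G_j$ are zero. The remaining gradients are, up to sign, distinct unit vectors. Hence MPVC-MFCQ holds.

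(b) Let $x$ be a KKT point for such a $t$, and put $y_j:=\delta_j^G$. The $a_j$-component of (3) gives $y_j=1-\lambda_j\in[0,1]$. The $v$-component and (8) give $\delta_l^H>0$, hence $v=\sigma_k$. At this value of $v$,

$$U=\varepsilon_kU^k(b)-\sigma_k,\qquad\gamma_j=\varepsilon_k\gamma_j^k(b)+\omega(b_j),$$

where $\omega(s):=\sum_{i<k}\varepsilon_i\zeta(\sigma_k/\sigma_i)\theta(s-R_i)$ is nondecreasing and vanishes for $s\le R_k$. These functions of $b$ therefore form an $R_k\mathbf 1$-system. The $b_j$-component of (3) reads $D_j(b,y)=\nu_j-\delta_j^H$.

If $b_j\le t_j$, then $y_j=0$ by (4), and (S1) gives $\delta_j^H>0$. Thus $b_j=t_j$ and $\gamma_j\ge a_j>0$, which is (C1). If $b_j>t_j$, then $D_j=0$ and $a_j\le0$. In case $\gamma_j>0$, the constraint $g_j$ is inactive, so $y_j=1$. This is (C2).

Hence $b$ is $(t_1,\dots,t_d)$-critical, and (7) gives $b\le R_k\mathbf 1$. There $\omega$ and $\omega'$ vanish, so $b$ is also critical for $(U^k,\gamma^k)$. This contradicts the choice of that system. $\square$

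For instance, let $l=2$ and let $t^k\to0$ be any parameter sequence whose second components decrease strictly. Then a single MPVC as in (a) has no KKT point in any of the problems NLP($t^k$).

### 3.3 An Affine Construction

The examples above use flat functions. These can be avoided when the rule only rescales a fixed set. For $w=(a,b)\in\mathbb R^{2d}$ and $t\in(0,\infty)^d$, define

$$\begin{aligned}E(t)&:=\{w\mid b\ge0,\ \text{and }a_i\le0\text{ or }b_i\le t_i\text{ for each }i\},\\ C(w;t)&:=\{(a',b')\mid b'\ge0,\ \ a_i'\le0\text{ if }b_i>t_i,\ \ b_i'\le t_i\text{ if }a_i>0\}.\end{aligned}$$

Note that $w\in C(w;t)$ for $w\in E(t)$. We call a maximum of finitely many affine functions *polyhedral*.

**Lemma 3.8** *Let $S\subseteq(0,R)^d$ with $|S|<2^d$, and let $Q:=[-R,R]^d\times[0,R]^d$. There is a polyhedral function $\psi$ such that, for all $t\in S$ and $w\in E(t)\cap Q$, some $w'\in C(w;t)\cap Q$ satisfies $\psi(w')<\psi(w)$.*

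**Proof.** We use induction on $d$, taking $\psi=0$ if $S$ is empty. Write $\hat w$ for $w$ without $(a_1,b_1)$.

Suppose first that the $1$-slice at some $\tau$ has at least $2^{d-1}$ elements. Take $\hat\psi$ for the projection of the other points, and put

$$\psi(w):=\hat\psi(\hat w)+2|a_1-b_1+\tau|-b_1.$$

If $t_1\ne\tau$, change $\hat w$ as the induction hypothesis allows. If $t_1=\tau$, make a small step as follows: decrease $b_1$ if $b_1>\tau$, decrease $a_1$ if $a_1>0$, and otherwise increase $a_1$ and $b_1$ by the same amount. Each step stays in $C(w;t)\cap Q$ and lowers $\psi$.

Otherwise, all $1$-slices have fewer than $2^{d-1}$ elements. Let the nonempty ones lie at $\tau_1,\tau_2,\dots$, with functions $\psi_1,\psi_2,\dots$, and put

$$\psi(w):=2\Lambda R\,|a_1-b_1|+\max_i\big\{\psi_i(\hat w)+\Lambda\big[(b_1-R)^2-(b_1-\tau_i)^2\big]\big\}.$$

The square bracket is affine in $b_1$, with slope in $(-2R,0)$. Choose $\Lambda>0$ so large that, for $w\in Q$ with $b_1=\tau_i$, the maximum is attained at $i$. Now let $t_1=\tau_i$.

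- If $b_1>t_1$, then $a_1\le0$, and we decrease $b_1$ slightly.
- If $b_1\le t_1$ and $a_1\ne b_1$, we replace $a_1$ by $b_1$.
- If $a_1=b_1<t_1$, we increase both by the same small amount.
- If $a_1=b_1=t_1$, we change $\hat w$ so that $\psi_i$ decreases.

Again, each step stays in $C(w;t)\cap Q$ and lowers $\psi$. $\square$

**Theorem 3.9** *Let $1\le q<l$ and $T\subseteq(0,\infty)^l$ with $|T|<2^q$. There is an MPVC with affine data such that $x^*=0$ is the unique global minimizer, $I_{00}=\{1,\dots,q\}$, MPVC-MFCQ holds at $x^*$, and NLP($st$) has no KKT point for any $s>0$ and $t\in T$.*

**Proof.** After rescaling, $t_l=1$ for all $t\in T$. Let $S$ be the projection of $T$ to the first $d:=q$ components, and take $R$ and $\psi$ as in Lemma 3.8. Let $L$ be a Lipschitz constant of $\psi$ in the maximum norm, and write

$$\tilde\psi(w):=\psi(w)+(L+1)\max\{0,\|w\|_\infty-R\}=\max_i\{p_i^Tw+r_i\}.$$

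The growth of $\tilde\psi$ implies $\max_ip_i^Tw\ge\|w\|_\infty$.

For every $t\in S$ and $w\in E(t)$, some $w'\in C(w;t)$ has $\tilde\psi(w')<\tilde\psi(w)$. For $w\in Q$, this is Lemma 3.8. For $w\notin Q$, obtain $w'$ by truncating all components to $[-R,R]$.

Fix $r>\max_ir_i$. In the variables $x=(w,v,z)$, consider

$$\min\ z\quad\text{s.t.}\quad p_i^Tw+(r_i-r)v-z\le0\quad\forall i,$$

with the vanishing constraints (9). Feasible points have $v=0$ and $z\ge\|w\|_\infty$, so the origin is the unique global minimizer. In a vanishing combination of (2), the $z$-component forces the coefficients of all $\nabla g_i$ to be zero. The other gradients are distinct unit vectors, so MPVC-MFCQ holds.

Let $x$ be a KKT point of NLP($st$), and let $\hat t\in S$ be the projection of $t$. Then $\sum_i\lambda_i=1$, and the $v$-component of (3) gives $\delta_l^H>0$. Hence $v=s$ and $z\ge s\tilde\psi(w/s)-rs$. Choose $w'\in C(w/s;\hat t)$ with $\tilde\psi(w')<\tilde\psi(w/s)$, and put

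$$x':=(sw',\,s,\,z'),\qquad z':=s\tilde\psi(w')-rs<z.$$

Multiply (3) by $x'-x$. By (4) and the definition of $C$, every multiplier term is nonpositive. Hence $z'-z\ge0$, a contradiction. $\square$

## 4 Bounds for Parameter Rules

We begin with the upper bounds. For a positive null sequence $\{s_k\}$ and an integer $M\ge1$, let

$$\Gamma_k(M):=s_k\big(\{1,\dots,M\}^q\times\{1\}^{l-q}\big).$$

The injection in the following proof is modelled on [12].

**Proposition 4.1** *For every instance and all sufficiently large $k$:*

*(a) at least $(M-1)^q$ vectors of $\Gamma_k(M)$ do not fail;*

*(b) if $q=l$, at least one vector of $\Gamma_k(2)\setminus\{s_k\mathbf 1\}$ does not fail.*

**Proof.** Take $V$ from Lemma 2.2. Let $B\subseteq V\cap W$ be a closed ball around $x^*$ such that $x^*$ is the only minimizer of $f$ on $X\cap B$. Let $x(t)$ be the lexicographically smallest minimizer of $f$ on $X(t)\cap B$.

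As $t\to0$, every cluster point of $x(t)$ lies in $X\cap B$ and has objective value at most $f(x^*)$. Hence $x(t)\to x^*$. For small $t$, the point $x(t)$ is thus a local minimizer of NLP($t$). By Lemma 2.2, $t$ does not fail unless $(x(t),t)$ has a corner $i\in I_{00}$.

(a) Let $t\in\Gamma_k(M)$ with $t_i\ge2s_k$ for all $i\le q$, and put $x:=x(t)$. Obtain $t'\in\Gamma_k(M)$ by subtracting $s_k$ from $t_i$ for each $i\le q$ with $G_i(x)\le0$ and $H_i(x)\ge t_i$. Then $x\in X(t')\subseteq X(t)$, and so $x(t')=x$. By construction, $(x,t')$ has no corner $i\le q$. Therefore $t'$ does not fail.

The vector $t'$ determines $x=x(t')$. It also determines the lowered indices, which are those $i\le q$ with $G_i(x)\le0$ and $H_i(x)>t_i'$. So the map $t\mapsto t'$ is injective on a set of $(M-1)^q$ vectors.

(b) Apply the construction to $t=2s_k\mathbf 1$. If $t'\ne s_k\mathbf 1$, we are done. Otherwise, $G(x)\le0$ and $H(x)>0$. Then $x\in X\cap B$ and $f(x)\le f(x^*)$, so $x=x^*$. Consequently $I_{00}=\emptyset$, and $t$ itself does not fail. $\square$

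Part (b) uses the fact that $G_i$ is not shifted. It shows that a single parameter suffices for $l=1$, so Example 3.1 has the least possible number of vanishing constraints.

To pass from Section 3 to arbitrary rules, let $d<l$ and let $T\subseteq(0,\infty)^l$ be finite. Write $T[\sigma]$ for the list of all $(t_1,\dots,t_d)$ with $t\in T$ and $t_l=\sigma$.

**Lemma 4.2** *Let $\{T_k\}$ be a rule and $1\le d<l$. Suppose that $\sum_\sigma\beta_d(T_k[\sigma])\ge c$ for infinitely many $k$. Then there is a $C^\infty$ MPVC with the properties of Theorem 3.7(a) such that, for infinitely many $k$, at least $c$ of the problems NLP($t$), $t\in T_k$, have no KKT point.*

**Proof.** Pass to a subsequence of these $k$ along which all components occurring in one set are smaller than all components occurring in the preceding set. The last components of the vectors in these sets can be arranged as a strictly decreasing null sequence, and each of them belongs to only one $T_k$. For each such value $\sigma$, choose a largest blockable sublist of the corresponding $T_k[\sigma]$. The entries of these sublists tend to zero, so Theorem 3.7 applies. $\square$

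We can now state the two main results.

**Theorem 4.3** *Let $l\ge2$ and $1\le q\le l$. The least $N$ with $F_{l,q}(N)<N$ is*

$$2^q\quad\text{if }q<l,\qquad\qquad2^l-1\quad\text{if }q=l.$$

*For every rule of smaller size, there is an MPVC with $C^\infty$ data and a unique global minimizer, at which MPVC-MFCQ and $I_{00}\subseteq\{1,\dots,q\}$ hold, such that for infinitely many $k$ none of the problems NLP($t$), $t\in T_k$, has a KKT point.*

**Proof.** The stated sizes suffice by Proposition 4.1 with $M=2$.

Let $q<l$ and $N<2^q$, and put $d:=q$. Every $T_k[\sigma]$ is blockable by Lemma 3.3(a). Thus Lemma 4.2 applies with $c=N$.

Let $q=l$ and $N\le2^l-2$. By Lemma 3.3(b), each $T_k$ has an index $r$ for which all $r$-slices are blockable. One index serves for infinitely many $k$, and after renumbering the constraints it is $r=l$. Lemma 4.2 applies with $d=l-1$ and $c=N$. $\square$

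**Theorem 4.4** *Let $l\ge2$ and $N\ge1$.*

*(a) If $1\le q<l$, then*
$$\frac{qN}{N^{1/q}+4q}\ \le\ F_{l,q}(N)\ \le\ q\,\lceil N^{1/q}\rceil^{q-1}.$$

*(b) If $q=l$, then*
$$(l-1)\,N^{1-1/l}\exp\big(-16\,l^2N^{-1/l}\big)\ \le\ F_{l,l}(N)\ \le\ l\,\lceil N^{1/l}\rceil^{l-1}.$$

*The lower bounds hold with $C^\infty$ instances that have a unique global minimizer and satisfy MPVC-MFCQ, counting only subproblems without any KKT point.*

**Proof.** For the upper bounds, put $M:=\lceil N^{1/q}\rceil$ and take any $N$ vectors of $\Gamma_k(M)$. By Proposition 4.1(a), at most $M^q-(M-1)^q\le qM^{q-1}$ of them fail for large $k$.

(a) The quotient $B_q(x)/x$ is decreasing. Hence Lemma 3.4 gives

$$\sum_\sigma\beta_q(T_k[\sigma])\ge\sum_\sigma B_q(|T_k[\sigma]|)\ge B_q(N)$$

for every $k$, and Lemma 4.2 yields the lower bound.

(b) Put $d:=l-1$ and $M:=N^{1/l}$, and fix $T=T_k$. For $t\in T$, let $n_r(t)$ be the size of the $r$-slice at $t_r$. We first find a direction with small slices, by the usual proof of the subadditivity of entropy. The product of the $l$ marginal distributions of $T$ has total mass one, so

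$$\sum_{t\in T}\prod_{r=1}^l\frac{n_r(t)}N\le1.$$

By the arithmetic-geometric mean inequality, there is an index $r$ such that the geometric mean of $n_r(t)$ over $t\in T$ is at most $M^{l-1}$. As before, we may assume that $r=l$ for infinitely many $k$.

For these $k$, put $m(t):=n_l(t)^{1/d}\ge1$. The geometric mean of $m(t)$ is at most $M$. Let $\alpha$ be the arithmetic mean of $1/(m(t)+4d)$ over $T$. Lemma 3.4 gives

$$\sum_\sigma\beta_d(T[\sigma])\ge dN\alpha.$$

For $m\ge1$, we have $4d/m\le4d(4d+1)/(m+4d)\le16l^2/(m+4d)$, and therefore

$$\frac1{m+4d}\ge\frac1m\,e^{-4d/m}\ge\frac1m\exp\Big(-\frac{16\,l^2}{m+4d}\Big).$$

Another use of the arithmetic-geometric mean inequality gives $\alpha\ge M^{-1}e^{-16l^2\alpha}$. Distinguishing the cases $\alpha\ge1/M$ and $\alpha<1/M$, we obtain $\alpha\ge M^{-1}e^{-16l^2/M}$. Lemma 4.2 completes the proof. $\square$

Part (a) also describes random parameter choices. Let $q<l$ and $0<\varepsilon<\frac14$, and suppose that iteration $k$ draws its parameter vector uniformly from $T_k$. If the failure probability is to be at most $\varepsilon$ in all late iterations on every instance, then $N\ge(q/\varepsilon-4q)^q$ is necessary, however the sets $T_k$ are designed. A grid with $N=\lceil q/\varepsilon\rceil^q$ points is sufficient.

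## 5 Final Remarks

The convergence theorem of [6] holds under MPVC-CPLD, but the existence theorem cannot be extended to that assumption, or even to MPVC-MFCQ. Prescribing several parameter vectors per iteration restores existence near strict local minimizers. The exact price is $2^l-1$ subproblems in the worst case.

The results concern exact KKT points and parameters that are fixed in advance. They do not exclude approximate KKT points with unbounded multipliers. Nor do they exclude methods that inspect a degenerate iterate: if a local minimizer near $x^*$ has corners, then lowering the parameters of these corners turns it into a KKT point by Lemma 2.2. Our examples for arbitrary rules are smooth but not analytic. For affine data we have treated only rules that rescale a fixed set.

Two questions remain open. In Theorem 4.4(b), the leading constant is located only between $l-1$ and $l$. In Theorem 4.4(a), the leading constant is exact, but we do not know whether $F_{l,q}(M^q)=M^q-(M-1)^q$ holds for all $M$ and all $q<l$. For $M=2$, this equality follows from Lemma 3.3(a), Lemma 4.2, and Proposition 4.1(a).
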